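\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathrm{E}}
\DeclareMathOperator{\Var}{\mathrm{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vcg}{\mathsf{VCG}}
\newcommand{\myr}{\mathsf{Myerson}}
\newcommand{\spa}{\mathsf{SPA}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\Rest}{\mathsf{Rest}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Prior-Independent Auctions with a Known Revenue Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a seller who faces bidders with independent, regular, but not necessarily identical value distributions. Her only further information is that Myerson's auction would earn at least $H$ times the expected revenue of the Vickrey (VCG) auction. How large must $H$ be before a dominant-strategy auction can guarantee $\tau$ times the Vickrey revenue? For one item, a theorem of Guruganesh, Mehta, Wang and Wang implies that $H=O(\tau\ln\tau)$ is enough. We show that the answer is $(1+o(1))\,\tau\ln\ln\tau$ as $\tau\to\infty$. This follows from a Kraft-type inequality that characterizes, up to a constant factor, all single-item revenue guarantees that depend only on the gap between the two auctions.

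We then answer the question in every single-parameter downward-closed environment in which each bidder can be served but not all can be served together. Let $k$ be the largest number of winners, and let $\tau$ exceed an absolute constant. The answer is $\Theta(\tau(\ln k+\ln\ln\tau))$ if any bidder can join any feasible set by evicting at most one member, and $\Theta(\tau(\ln k+\ln\tau))$ otherwise. The first class strictly contains the matroid environments.
\end{abstract}

\section{Introduction}

The second-price auction \cite{Vic61} uses no information about the bidders, while the revenue-optimal auction \cite{Mye81} uses their entire value distributions. For two or more i.i.d.\ regular bidders this information is worth at most a factor of two \cite{BK96,DRY15}. For heterogeneous bidders it can be worth an arbitrarily large factor. We call this factor, $\myr/\spa$, the \emph{gap} of the instance.

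Guruganesh, Mehta, Wang and Wang \cite{GMWW24} showed that part of a large gap can be recovered without knowing the distributions. For independent regular bidders and any $\tau>e$, they gave a prior-independent auction with revenue at least
\begin{equation}\label{eq:gmww}
\min\left(\Omega\Big(\frac1{\ln\tau}\Big)\cdot\myr,\ \tau\cdot\spa\right),
\end{equation}
and they proved this trade-off optimal. In particular, their auction beats the second-price auction by a factor of $\tau$ once the gap exceeds $O(\tau\ln\tau)$.

We ask how large the gap really has to be. A gap of $\tau$ is clearly necessary. The lower bound of \cite{GMWW24} says nothing more, since it uses deterministic values with gap below $\tau$. Indeed, for deterministic values a gap of $\tau$ is also sufficient: ask the highest bidder for $\tau$ times the second bid. One might therefore expect the logarithm in \eqref{eq:gmww} to disappear once the seller is told the gap. We show that for one item it shrinks to a double logarithm and no further. Under other feasibility constraints it may not shrink at all, and a simple exchange property decides which case occurs.

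\subsection{Our Results and Techniques}

\subsubsection*{Metric and Benchmarks}

Values are independent and regular throughout, and mechanisms are randomized and dominant-strategy incentive-compatible (DSIC). As in the negative results of \cite{GMWW24}, regular distributions may be deterministic or have an atom at the top of their support. Our lower bounds use such distributions.

For a downward-closed feasibility constraint $\F$, the gap is $\myr/\vcg$. Let $H_\F(\tau)$ be the infimum of those $H$ for which a single mechanism earns at least $\tau\cdot\vcg$ on all instances with gap at least $H$. Two examples show why $H_\F(\tau)$ exceeds $\tau$.

\begin{itemize}
\item \textbf{The second-price revenue can hide in a tail.} Bidder 2 has an equal-revenue distribution on $[1,\infty)$ truncated at $e^{y-1}$, and bidder 1 has value $Hy$. For every $y\in[1,\ln H]$ we have $\spa=y$, and the gap is exactly $H$. A typical bid of bidder 2 says almost nothing about $y$. So the right price for bidder 1 remains uncertain by a factor of about $\ln H$.

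\item \textbf{The VCG revenue can hide in a rare event.} There are two items. Bidders 1 and 2 want one each, at values $x\ge1$ and $1$. Bidder 3 wants both, at a value uniform on $[0,1+\delta]$ with $\delta$ small. Then $\vcg=\Theta(\delta^2)$, and a typical bid says almost nothing about $\delta$. Knowing that the gap is $H$ now leaves $x$ uncertain by a factor of about $H$.
\end{itemize}

\subsubsection*{Main results}

For one item, the first example turns out to be the only obstruction. The next theorem describes every guarantee that is a function of the gap (Section~\ref{sec:single}).

\begin{theorem*}[Informal]
For one item and independent regular bidders, a prior-independent auction can earn a $g(h)$ fraction of $\myr$ on all instances of gap $h$, for all $h$ at once, if and only if
\[
\int_1^\infty\sup\{g(h): h<x<h(2+\ln h)\}\,\frac{\mathrm{d}x}{x}\le1,
\]
up to a constant factor in each direction. The factor tends to $1$ when $g$ is supported on large gaps.
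\end{theorem*}

It follows that beating the second-price auction by a factor of $\tau$ takes a gap of $(1+o(1))\,\tau\ln\ln\tau$. Even a seller who knows that the gap is exactly $H$ can guarantee only a $(1+o(1))/\ln\ln H$ fraction of $\myr$.

Our second theorem treats each feasibility constraint individually (Section~\ref{sec:general}). Call $\F$ \emph{swappable} if any bidder can join any feasible set by evicting at most one member.

\begin{theorem*}[Informal]
Let $\F$ be a downward-closed environment in which each bidder is feasible, the set of all bidders is not, and the largest feasible set has size $k$. For independent regular bidders and all $\tau$ above an absolute constant,
\[
H_\F(\tau)=\begin{cases}\Theta\big(\tau(\ln k+\ln\ln\tau)\big)&\text{if $\F$ is swappable,}\\ \Theta\big(\tau(\ln k+\ln\tau)\big)&\text{otherwise.}\end{cases}
\]
The implied constants are absolute. For fixed $\F$ and $\tau\to\infty$, the leading constant is $1$.
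\end{theorem*}

For $k\ge2$ identical items, the bound implied by \cite{GMWW24} is $O(\tau\ln(k\tau)\ln k)$. With monotone-hazard-rate (MHR) bidders the two classes are further apart: a gap of $O(\tau\ln 2k)$ suffices in a swappable environment, while any other fixed environment still needs $(1+o(1))\,\tau\ln\tau$.

\subsubsection*{Techniques}

Our mechanisms charge a random multiple of a reference bid. The difficulty is that the gap refers to the \emph{expected} VCG revenue, while the seller sees one realization. As a reference we use the \emph{conflict level}, the highest uniform price at which the bidders who accept cannot all be served. Its tail decays at least like $1/t$ beyond its median. Beyond $2\cdot\myr$ it decays like $1/t^2$, because a conflict needs two bidders. Hence its mean exceeds its median by at most a logarithm of the ratio between $\myr$ and that mean. In a swappable environment the conflict level also determines the realized VCG revenue up to a factor of $k^3$.

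For the lower bounds we embed the two examples above in general environments. The $\ln k$ term takes the most work. In an arbitrary set system we must randomize many values while keeping $\vcg$ within a constant factor of a target. The remaining bids must not depend on the randomized values, or they would reveal them. We choose these bids by a linear program written in terms of \emph{expected} eviction costs, and then apply concentration.

\subsection{Related Work}

The closest work is \cite{GMWW24}, which compared a prior-independent auction with $\myr$ and $\vcg$ simultaneously. Its analysis already bounds $\spa$ by integrating a $1/t$ tail and then a $1/t^2$ tail, and Lemma~\ref{lem:mean} develops that idea. Threshold mechanisms come from the i.i.d.\ literature \cite{FILS15,AB20,HJL20}; see \cite{Har26} for a survey.

A second strand gives logarithmic guarantees on every bid profile. A log-uniform price is optimal, up to an atom at the bottom, for one buyer with value in a known interval \cite{HR14}. Guarantees in terms of the highest value, or of its ratio to the second highest, appear in \cite{LTY06,NV10}. Micali and Valiant \cite{MV08} add random surcharges to VCG and earn a logarithmic fraction of the welfare without the best bidder, and our treatment of winners other than the highest bidder follows their idea. Core-competitive auctions \cite{GKP15} use a related benchmark. In these works the benchmark is a function of the realized bids, so the hidden tails and rare events above play no role. Proving lower bounds by averaging over instances, in particular over equal-revenue values, is standard \cite{GHKSW06,HJ21}.

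A third strand concerns the revenue of VCG under complementarities. Our second example perturbs the familiar zero-revenue example \cite{AM06}. VCG revenue is monotone in the set of bidders exactly for matroids \cite{DRS12}; the boundary we find is a different one. Our linear program resembles the computation of a minimum-revenue core point \cite{DM08}.

Finally, our upper bounds for regular bidders use only \emph{quasi-regularity} \cite{HR14,FJ24}. Feng and Jin \cite{FJ24} showed that order statistics preserve it. We need the same fact for the conflict level, where it follows from a classical argument in reliability theory \cite{EP63,BEM66}.

\section{Preliminaries}

An \emph{environment} is a downward-closed family $\F$ of \emph{feasible} subsets of $[n]$ that contains every singleton and does not contain $[n]$. Its largest set has size $k$, so a single item is the case $k=1$. A \emph{circuit} is a minimal infeasible set, and it has at least two members. An \emph{instance} gives the bidders independent regular values $v_i\ge0$. The seller knows $\F$ but not the instance.

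We write $v^{(1)},v^{(2)}$ for the two largest values, $v(S)=\sum_{i\in S}v_i$, and $W=\max_{S\in\F}v(S)$. Let $W_{-i}$ be the same maximum without bidder $i$. VCG serves a maximizing set and charges each winner $\pi_i=W_{-i}-(W-v_i)$. Its realized revenue $R=\sum_iW_{-i}-(n-1)W$ does not depend on tie-breaking. Put $\vcg=\E[R]$, also written $\spa$ when $k=1$.

Mechanisms are DSIC and individually rational in expectation over their coins. The supremum of their expected revenues on an instance is $\myr$. We consider instances with $\vcg>0$, whose \emph{gap} is $\myr/\vcg\ge1$. A number $H\ge 1$ is \emph{sufficient} for $\tau$ if some mechanism earns at least $\tau\cdot\vcg$ on every instance with gap at least $H$. The infimum of the sufficient $H$ is $H_\F(\tau)$.

Throughout, $\ell(x)=2+\ln x$, and $Z$ is an equal-revenue variable: $\Pr[Z\ge t]=1/t$ for $t\ge1$. For $N\ge1$, the variable $\min(Z,N)$ has mean $1+\ln N$ and second moment below $2N$.

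We use two standard inequalities for a function $f$ of $q$ independent variables \cite{BLM13}. The Efron--Stein inequality states that $\Var f\le\sum_i\E[(f-f_i)^2]$ whenever each $f_i$ ignores variable $i$. McDiarmid's inequality states that $\Pr[|f-\E f|>t]\le2\exp(-2t^2/(qN^2))$ if no single variable can change $f$ by more than $N$.

We may assume that a zero bid pays zero, since this normalization can only raise revenue. By Myerson's payment identity \cite{Mye81}, for fixed other bids there is a measure $\nu$ of mass at most $1$ such that a bid of $x$ pays between $0$ and $\int_{[0,x]}p\dd\nu(p)$.

\begin{lemma}\label{lem:pay}
Fix a mechanism, a bidder, and a distribution $D$ of the other bids. Let $P(x)$ be her expected payment when she bids $x$.
\begin{enumerate}
\item $\int_0^\infty P(x)x^{-2}\dd x\le1$. If $D$ is changed by at most $\delta$ in total variation, a bid of $x$ pays at most $P(x)+\delta x$.
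\item $\E[P(b+s\min(Z,N))]\le b+s$ for all $b,s\ge0$ and $1\le N\le\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first statement, $\int_p^\infty p\,x^{-2}\dd x=1$ for $p>0$, and the payment for a bid of $x$ lies in $[0,x]$. For the second, $p\Pr[b+sZ\ge p]\le b+s$ for every $p$.
\end{proof}

\subsection{Regularity}

A distribution is \emph{regular} if its revenue curve $q\mapsto q\cdot\sup\{p:\Pr[v\ge p]\ge q\}$ is concave on $(0,1]$. Examples are deterministic values (including $0$), uniform distributions, and multiples of $\min(Z,N)$.

For a random variable $X\ge0$, let $o_X(t)=\Pr[X>t]/\Pr[X\le t]\in[0,\infty]$, and write $o_i=o_{v_i}$. We call $X$ \emph{quasi-regular} if $t\,o_X(t)$ is nonincreasing on $t>0$. Regular variables are quasi-regular \cite{HR14,FJ24}, because a nonnegative concave revenue curve divided by $1-q$ is nondecreasing. In particular, $\myr$ is finite.

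The \emph{conflict level} of an environment is
\[
c(v)=\max_{\text{circuits }C}\ \min_{i\in C}v_i.
\]
Thus $c>t$ exactly when $\{i:v_i>t\}$ is infeasible. For one item, $c=v^{(2)}$. A \emph{reference} is either the conflict level of $\F$ or that of the single-item environment on the same bidders. In statements about a reference, feasibility refers to the environment that defines it.

\begin{lemma}\label{lem:tails}
Let $c$ be a reference with $\E[c]>0$, and let $u=\inf\{t>0:\Pr[c>t]\le\frac12\}$. Then $u>0$, and for every $t>0$,
\[
\Pr[c>t]\le u/t\qquad\text{and}\qquad\Pr[c\le t]\le t/u.
\]
\end{lemma}
\begin{proof}
We first show that $c$ is quasi-regular. Fix $0<s<t$. Include each bidder $i$ in a random set independently, with probability $p_i(z)$ whose odds are $e^zo_i(t)$. Let $\phi(z)$ be the probability that the set is infeasible. Since $p_i'=p_i(1-p_i)$, the Efron--Stein inequality gives
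\[
\phi'=\sum_ip_i(1-p_i)\Pr[i\text{ is pivotal}]\ge\phi(1-\phi).
\]
Hence the odds of $\phi(\ln(t/s))$ are at least $(t/s)\,o_c(t)$; this is trivial when $\phi(0)\in\{0,1\}$. We have $o_i(s)\ge(t/s)\,o_i(t)$ for all $i$, and infeasibility is an increasing event. Therefore $o_c(s)\ge(t/s)\,o_c(t)$.

As $o_c(t)>0$ for some $t>0$, it follows that $o_c(s)\to\infty$ as $s\to0$, so $u>0$. Now $o_c(u)\le1$, and $o_c(s)>1$ for $s<u$. Quasi-regularity gives $o_c(t)\le u/t$ for $t\ge u$ and $o_c(t)\ge u/t$ for $t<u$. Both claims follow.
\end{proof}

\subsection{The Threshold Mechanisms}

Fix a reference $c$ and break ties consistently. For $\lambda>0$ we define two mechanisms.
\begin{itemize}
\item $\Top(\lambda)$ offers the highest bidder the price $\max(v^{(2)},\lambda c)$ and serves nobody else.
\item $\Rest(\lambda)$ offers each VCG winner $i$ the price $\max(\pi_i,\lambda\max_{j\ne i}v_j)$.
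\end{itemize}
Both are feasible. Since circuits have at least two members, $c$ does not depend on the highest bid as long as it remains highest. In both mechanisms each bidder therefore faces a threshold determined by the other bids, so both are DSIC. We also write $\Top(\lambda)$ and $\Rest(\lambda)$ for their expected revenues. For one item, a mixture of the mechanisms $\Top(\lambda)$ is a threshold mechanism as in \cite{AB20,GMWW24}, here with a continuum of thresholds.

\section{Main Result: the Single-Item Case}\label{sec:single}

\begin{definition}[Guarantees and Their Cost]
A function $g:[1,\infty)\to[0,1]$ is \emph{achievable} if some mechanism earns at least $g(h)\cdot\myr$ on every instance, where $h$ is the gap of the instance. The \emph{window} of $h$ is the open interval $J(h)=(h,h\ell(h))$. The \emph{cost} of $g$ is
\[
\|g\|=\int_0^\infty\sup\{g(h):x\in J(h)\}\,\frac{\mathrm{d}x}{x},\qquad\text{where }\sup\emptyset=0.
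\]
\end{definition}

\begin{theorem}\label{thm:kraft}
Consider one item and $n\ge2$ independent regular bidders. There is an absolute constant $C$ such that:
\begin{enumerate}
\item if $\|g\|\le1/C$, then $g$ is achievable by a threshold mechanism;
\item if $g$ is achievable by any DSIC mechanism, then $\|g\|\le C$.
\end{enumerate}
For functions $g$ that vanish on $[1,h_0)$, both statements hold with $C=1+o(1)$ as $h_0\to\infty$, uniformly in $g$ and $n$.
\end{theorem}

\begin{corollary}\label{cor:single}
Consider one item and $n\ge 2$ independent regular bidders.
\begin{enumerate}
\item $H_\F(\tau)=(1+o(1))\,\tau\ln\ln\tau$ as $\tau\to\infty$.
\item If the gap is known to lie in $[H_1,H_2]$, where possibly $H_1=H_2$, the best fraction of $\myr$ that can be guaranteed is $(1+o(1))/\big(\ln(H_2/H_1)+\ln\ln H_2\big)$ as $H_1\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first statement, let $H\ge\tau$, and let $g(h)=\tau/h$ for $h\ge H$ and $g(h)=0$ otherwise. The window $J(H)$ contributes $(\tau/H)\ln\ell(H)$ to the cost. For $x\ge H\ell(H)$ the supremum is at most $\tau\ell(x)/x$, and this range contributes $O(\tau/H)$. So $\|g\|=(\tau/H)(\ln\ln H+O(1))$. For the second, the windows of $h\in[H_1,H_2]$ have union $(H_1,H_2\ell(H_2))$.
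\end{proof}

The proof of Theorem~\ref{thm:kraft} uses three lemmas, which we state for arbitrary environments. The first compares a reference with its mean.

\begin{lemma}\label{lem:mean}
Let $c$ be a reference with mean $m>0$, and let $\gamma=\myr/m$. Then $\gamma\ge1$, and for $0<\delta<1$,
\[
\Pr\left[\frac{\delta m}{4\ell(\gamma)}\le c\le\frac m\delta\right]\ge1-2\delta.
\]
\end{lemma}
\begin{proof}
A single-item second-price auction is always feasible and $c\le v^{(2)}$, so $\gamma\ge1$. Let $t_0=2\cdot\myr$. Selling to one bidder at the posted price $t_0$ is also feasible, so $\Pr[v^{(1)}>t_0]\le\frac12$. Infeasible sets have at least two members. Thus for $t\ge t_0$, with $u$ as in Lemma~\ref{lem:tails},
\begin{align*}
\Pr[c>t]&=\Pr[v^{(1)}\le t]\sum_{A\text{ infeasible}}\ \prod_{i\in A}o_i(t)
\le\frac{t_0^2}{t^2}\sum_{A\text{ infeasible}}\ \prod_{i\in A}o_i(t_0)\\
&=\frac{t_0^2}{t^2}\cdot\frac{\Pr[c>t_0]}{\Pr[v^{(1)}\le t_0]}\le\frac{2ut_0}{t^2}.
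\end{align*}
Integrating the tail over $[0,m/2]$, $[m/2,t_0]$ and $[t_0,\infty)$ gives $m\le m/2+u\ln(4\gamma)+2u$. Hence
\begin{equation}\label{eq:median}
m\le4u\,\ell(\gamma).
\end{equation}
Lemma~\ref{lem:tails} now bounds the lower tail by $\delta$, and Markov's inequality bounds the upper tail by $\delta$.
\end{proof}

The second lemma shows that very large realizations of the welfare can be ignored.

\begin{lemma}\label{lem:trunc}
For every $\varepsilon>0$ there is $K_0\ge1$ such that, for every environment and instance,
\[
\E[\min(W,K_0\cdot\myr)]\ge(1-\varepsilon)\cdot\myr.
\]
\end{lemma}
\begin{proof}
Scale so that $\myr=1$. Let $B\ge16$, $K_0=B^2$ and $w=\E[\min(W,K_0)]$. We may assume $w<1$. Then $\Pr[v^{(1)}>t]\le\Pr[W>t]\le\frac12$ for $t\ge2$. Put $r=B\sum_io_i(B)$. For $t\in[2,B]$,
\[
\frac rt\le\sum_io_i(t)\le\prod_i(1+o_i(t))-1=o_{v^{(1)}}(t)\le2\Pr[W>t].
\]
Integrating gives $r\le2/\ln(B/2)$.

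By quasi-regularity, $p\Pr[v_i\ge p,\ v_i>B]\le Bo_i(B)$ for every price $p$. So any mechanism collects at most $r$ in expectation from bidders whose values exceed $B$. Let $W'\le W$ be the maximum welfare after those values are replaced by $0$, and let $\mu=\E[W']$. By individual rationality the other bidders pay at most $\mu$, so $\mu\ge1-r$.

Deleting a bidder lowers $W'$ by at most her value if she belongs to the optimal set, and by nothing otherwise. The Efron--Stein inequality therefore gives $\Var W'\le B\mu$. If $\mu\ge K_0/2$, then Chebyshev's inequality gives $\Pr[W'\ge K_0/4]\ge1-8/B\ge\frac12$, contradicting $w<1$. So $\mu<K_0/2$, and
\[
(W'-K_0)_+\le\frac{(W'-\mu)^2}{4(K_0-\mu)}\le\frac{(W'-\mu)^2}{2K_0}.
\]
Hence $w\ge\mu(1-\frac1{2B})\ge(1-r)(1-\frac1{2B})$, which exceeds $1-\varepsilon$ for large $B$.
\end{proof}

The third lemma identifies the thresholds that an instance needs.

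\begin{lemma}\label{lem:window}
For every $\varepsilon\in(0,\frac1{10}]$ there is $K>1$ such that, for every environment, instance and reference with $m=\E[c]>0$ and $\gamma=\myr/m$,
\[
\int_{\gamma/K}^{K\gamma\ell(\gamma)}\Top(\lambda)\,\frac{\mathrm{d}\lambda}\lambda+\int_{\varepsilon/k}^1\Rest(\lambda)\,\frac{\mathrm{d}\lambda}\lambda\ge(1-5\varepsilon)\cdot\myr.
\]
When $k=1$, the second integral can be omitted.
\end{lemma}
\begin{proof}
Take $K_0$ from Lemma~\ref{lem:trunc}. Put $T=K_0\cdot\myr$, $\delta=\varepsilon/K_0$ and $K=4K_0/(\varepsilon\delta)$. Let $a$ and $b$ be the limits of the first integral. On the event of Lemma~\ref{lem:mean} we have $ac\le\varepsilon\cdot\myr$ and $bc\ge T$. Fix a value profile in this event.

The mechanism $\Top(\lambda)$ earns at least $\lambda c$ whenever $\lambda c\le v^{(1)}$. So the first integral, evaluated on this profile, is at least
\[
\min(v^{(1)},bc)-ac\ge\min(v^{(1)},T)-\varepsilon\cdot\myr.
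\]
Similarly, each VCG winner $i$ other than the highest bidder contributes at least $(v_i-\varepsilon v^{(1)}/k)_+$ to the second integral. That integral is therefore at least $(W-(1+\varepsilon)v^{(1)})_+$, an expression that vanishes when $k=1$. Considering $v^{(1)}\ge T$ and $v^{(1)}<T$ separately, we get
\[
\min(v^{(1)},T)+\big(W-(1+\varepsilon)v^{(1)}\big)_+\ge\frac{\min(W,T)}{1+\varepsilon}.
\]
Outside the event, revenues are nonnegative. Taking expectations, the total is at least
\[
\frac{1-\varepsilon}{1+\varepsilon}\cdot\myr-2\delta T-\varepsilon\cdot\myr\ge(1-5\varepsilon)\cdot\myr.\qedhere
\]
\end{proof}

We also need to know that the cost changes little when the windows change little. Measure length on $(0,\infty)$ by $\mathrm{d}x/x$. For a family $I=(I(h))$ of open intervals of finite length, let $\|g\|_I$ be the cost computed with $I$ in place of $J$. Suppose that, whenever $g(h)>0$, the interval $I'(h)$ is contained in $I(h)$ extended on both sides by $\kappa$ times its length. Then
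\begin{equation}\label{eq:dilate}
\|g\|_{I'}\le(1+2\kappa)\,\|g\|_I.
\end{equation}
To see this, note that $\|g\|_I$ is the integral over $s\in(0,1)$ of the length of $U_s=\bigcup_{g(h)>s}I(h)$. Extending each component of $U_s$ on both sides by $\kappa$ times its length covers $\bigcup_{g(h)>s}I'(h)$.

\begin{proof}[Proof of Theorem~\ref{thm:kraft}, Statement 1]
Let $g$ vanish on $[1,h_0)$, where $h_0=1$ is allowed. Fix $\varepsilon$ and take $K$ from Lemma~\ref{lem:window}. Put $I(h)=(h/K,Kh\ell(h))$ and $G(\lambda)=\sup\{g(h):\lambda\in I(h)\}$. Run $\Top(\lambda)$ with $\lambda$ drawn from the density $G(\lambda)/((1-5\varepsilon)\lambda)$. By \eqref{eq:dilate}, this density has total mass at most
\[
\frac1{1-5\varepsilon}\left(1+\frac{2\ln K}{\ln\ell(h_0)}\right)\|g\|.
\]
If this is at most $1$, the mechanism is well defined, with any remaining probability on $\lambda=1$. An instance of gap $h$ has $\gamma=h$, and $G\ge g(h)$ on $I(h)$. So Lemma~\ref{lem:window} gives revenue at least $g(h)\cdot\myr$. The choice $\varepsilon=\frac1{10}$, $h_0=1$ gives an absolute constant. Letting $h_0\to\infty$ and then $\varepsilon\to0$ gives $1+o(1)$.
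\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:kraft}, Statement 2]
Fix a mechanism that achieves $g$. First suppose that $g$ vanishes on $[1,h_0)$ with $h_0$ large. Let $P(x)$ be the expected payment of bidder 1 when she bids $x$, bidder 2 bids $Z$, and everyone else bids $0$.

For $h\ge h_0$, let $I(h)=(3h\ln\ell(h),\,h\ell(h))\subset J(h)$. Given $x\in I(h)$, put $y=x/h$ and consider the instance
\[
v_1=x,\qquad v_2=\min(Z,e^{y-1}),\qquad v_3=\dots=v_n=0.
\]
Since $e\le y\le\ell(h)$, we have $e^{y-1}\le eh\le x$. Hence $\myr=x$ and $\spa=y$, and the gap is exactly $h$. Bidder 2 pays at most $y$ in expectation, and $v_2$ is within total variation $e^{1-y}$ of $Z$. By Lemma~\ref{lem:pay},
\[
g(h)\le\frac{P(x)}x+e^{1-y}+\frac yx\le\frac{P(x)}x+\frac{8e}{\ell(x)^3}+\frac{\ell(x)}x.
\]
The last step uses $3\ln\ell(h)\le y\le\ell(h)\le\ell(x)\le2\ell(h)$. The right-hand side no longer depends on $h$. Taking the supremum over $h$ and integrating,
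\[
\|g\|_I\le1+\int_{h_0}^\infty\left(\frac{8e}{\ell(x)^3}+\frac{\ell(x)}x\right)\frac{\mathrm{d}x}x=1+o(1).
\]
The length of $I(h)$ is a $1-o(1)$ fraction of that of $J(h)$, so \eqref{eq:dilate} gives $\|g\|\le1+o(1)$.

For general $g$, apply this bound to the restriction of $g$ to $[h_0,\infty)$ for a fixed large $h_0$. The gaps below $h_0$ add at most $\ln(h_0\ell(h_0))$ to the cost.
\end{proof}

\section{Selling under Downward-Closed Constraints}\label{sec:general}

We write $S+j$ for $S\cup\{j\}$ and $S-i$ for $S\setminus\{i\}$.

\begin{definition}[Swappable Environments]
A \emph{conflict} is a pair $(S,j)$ with $S$ feasible and $S+j$ infeasible. An \emph{eviction set} of the conflict is a set $X\subseteq S$ such that $(S\setminus X)+j$ is feasible. An environment is \emph{swappable} if every conflict has an eviction set of size one.
\end{definition}

Matroid environments are swappable. So is the four-bidder environment with circuits $\{1,2,3\}$ and $\{1,2,4\}$, since evicting bidder 1 or 2 resolves any conflict. It is not a matroid, as $\{1,2\}$ and $\{1,3,4\}$ are both maximal. The two-item example in the introduction is not swappable.

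\begin{theorem}\label{thm:general}
There is an absolute constant $\tau_0$ such that, for every environment $\F$, independent regular bidders, and $\tau\ge\tau_0$,
\[
H_\F(\tau)=\begin{cases}\Theta\big(\tau(\ln k+\ln\ln\tau)\big)&\text{if $\F$ is swappable,}\\ \Theta\big(\tau(\ln k+\ln\tau)\big)&\text{otherwise,}\end{cases}
\]
with absolute implied constants. For fixed $\F$ and $\tau\to\infty$, the two cases are $(1+o(1))\,\tau\ln\ln\tau$ and $(1+o(1))\,\tau\ln\tau$.
\end{theorem}

Call a distribution MHR if $t\mapsto\Pr[v>t]$ is log-concave on $\mathbb R$. Such distributions are regular, and they include deterministic and uniform values.

\begin{corollary}\label{cor:mhr}
Restrict the instances to independent MHR bidders. Then $H_\F(\tau)=O(\tau\ln2k)$ for swappable $\F$ and $\tau\ge1$. For every other fixed $\F$, we have $H_\F(\tau)=(1+o(1))\,\tau\ln\tau$ as $\tau\to\infty$.
\end{corollary}

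\subsection{Extending the Single-Item Case}

\begin{lemma}\label{lem:vcg}
In every environment, $R\le kv^{(2)}$. In a swappable environment with conflict level $c$, we have $c\le R\le k^3c$.
\end{lemma}
\begin{proof}
Let $S$ be the set of winners and $i$ the highest bidder. If $i\in S$, then $R\le\pi_i+(W-v_i)=W_{-i}$. Otherwise $R\le W=W_{-i}$. In both cases $R\le kv^{(2)}$.

Now let $j$ be a loser of highest value $b$. Every circuit contains a loser, so $c\le b$. Every feasible set contains at most $k$ losers, so each winner pays at most $kb$ and $R\le k^2b$. If $b=0$ we are done. Otherwise $(S,j)$ is a conflict, by optimality of $S$. If $\{i'\}$ is an eviction set, then $\pi_{i'}\ge b$, so $R\ge c$. Finally, the set $\{i'\in S:v_{i'}\ge b/k\}+j$ has larger value than $S$ and so is infeasible. Hence $c\ge b/k$.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $\varepsilon\in(0,\frac1{10}]$ there is $C_\varepsilon$ such that $H$ is sufficient for $\tau$ whenever
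\[
\frac\tau H\big(6\ln k+\ln\ell(H)+C_\varepsilon+\chi\ln H\big)\le1-5\varepsilon.
\]
Here $\chi=0$ if $\F$ is swappable, and $\chi=1$ otherwise.
\end{lemma}
\begin{proof}
Take $K$ from Lemma~\ref{lem:window}, and consider an instance of gap $h\ge H$. If $\F$ is swappable, use its conflict level as the reference and put $a=H/K$. Lemma~\ref{lem:vcg} then gives $h\le\gamma\le k^3h$. Otherwise use $v^{(2)}$ and put $a=1/K$, so that $1\le\gamma\le kh$. In both cases the range of the first integral in Lemma~\ref{lem:window} lies in $[a,b(h)]$, where $b(h)=Kk^3h\,\ell(k^3h)$.

Let $G=\tau/H$ on $[a,b(H))$, and let $G=\tau/(2^iH)$ on $[b(2^iH),b(2^{i+1}H))$ for $i=0,1,\dots$. Then $G\ge\tau/h$ on $[a,b(h)]$ for every $h\ge H$. Give $\Top(\lambda)$ the weight $G(\lambda)\dd\lambda/\lambda$ for $\lambda\ge a$. Give $\Rest(\lambda)$ the weight $(\tau/H)\dd\lambda/\lambda$ on $[\varepsilon/k,1]$. By Lemma~\ref{lem:window}, the weighted revenue is at least
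\[
(1-5\varepsilon)\,\frac\tau h\cdot\myr=(1-5\varepsilon)\,\tau\cdot\vcg.
\]
Since $b(2h)\le4b(h)$, the total weight is at most
\[
\frac\tau H\left(\ln\frac{b(H)}a+3+\ln\frac k\varepsilon\right)=\frac\tau H\big(4\ln k+\ln\ell(k^3H)+C_\varepsilon+\chi\ln H\big),
\]
where $C_\varepsilon=3+\ln(K^2/\varepsilon)$. As $\ln\ell(k^3H)\le\ln\ell(H)+2\ln k$, this is at most $1-5\varepsilon$. Normalizing the weights to a probability distribution gives the mechanism.
\end{proof}

\subsection{Lower Bounds}

In this subsection $H$ is sufficient for $\tau$, and we fix a mechanism that witnesses this. Each construction uses one conflict $(S,j)$ and gives value $0$ to all bidders outside $S+j$. If $v_j\le v(X)$ for every eviction set $X$, then $S$ maximizes welfare and
\begin{equation}\label{eq:R}
R=\sum_{i\in S}\Big(v_j-\min_{X\ni i}v(X-i)\Big)_+,
\end{equation}
where $X$ ranges over eviction sets. If in addition $S+j$ is a circuit, this says $R=|S|\,v_j$.

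Give every member of a circuit $S+j$ the value $1/|S|$, and then raise the value of one member of $S$. This produces deterministic instances of every gap. No mechanism earns more than $\myr$, so $H\ge\tau$.

\begin{lemma}\label{lem:loglog}
$H\ge(1-o(1))\,\tau\ln\ln\tau$ as $\tau\to\infty$, uniformly over environments.
\end{lemma}
\begin{proof}
Let $S+j$ be a circuit, let $d=|S|$, and call one member of $S$ bidder 1. For $y\in[\ln\ln\tau,\frac12\ln\tau]$, let $v_j=\min(Z,e^{y-1})/d$ and $v_1=x=Hy$. Give the other members of $S$ the value $\sqrt\tau/d$. By \eqref{eq:R}, $\vcg=y$, so the gap is at least $H$. The values other than $v_1$ sum to at most $\sqrt\tau$. Define $P$ with $v_j=Z/d$. By Lemma~\ref{lem:pay},
\[
\frac\tau H=\frac{\tau y}x\le\frac{P(x)}x+e^{1-y}+\frac{\sqrt\tau}{Hy}.
\]
Integrating against $\mathrm{d}x/x=\mathrm{d}y/y$ gives $\frac\tau H\ln\frac{\ln\tau}{2\ln\ln\tau}\le1+\frac e{\ln\tau}+\frac1{\sqrt\tau}$.
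\end{proof}

\begin{lemma}\label{lem:log}
Suppose that a conflict $(S,j)$ with $|S|=s$ has no eviction set of size one. Then for $\tau\ge3$,
\[
H\ge\frac{\tau}{1+3/\ln\tau}\cdot\ln\frac{\tau}{4s^2\ln^3\tau}.
\]
The proof uses only deterministic and uniform values.
\end{lemma}
\begin{proof}
We may assume that the right-hand side is positive. Let $b\in[2,s]$ be the least size of an eviction set, and let bidder 1 belong to an eviction set of that size. Put $L=\ln\tau$. For $x\in[2sL,H/(2sL^2)]$, let $v_1=x$ and give the other members of $S$ the value $1$. Let $v_j$ be uniform on $[0,b-1+\delta]$, where $\delta\in[0,1]$.

Equation \eqref{eq:R} applies. Each of its terms is at most $(v_j-b+1)_+$, with equality for bidder 1. So $\vcg$ is a continuous function of $\delta$ that vanishes at $0$ and is at least $\delta^2/(2s)$. We can therefore choose $\delta\le\sqrt{2sx/H}$ with $\vcg=x/H$. This instance has gap at least $H$.

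The values other than $v_1$ sum to at most $2s$. Define $P$ with $\delta=0$, which changes $v_j$ by at most $\delta$ in total variation. By Lemma~\ref{lem:pay},
\[
\frac\tau H\le\frac{P(x)}x+\sqrt{\frac{2sx}H}+\frac{2s}x.
\]
Integrating against $\mathrm{d}x/x$ gives $\frac\tau H\ln\frac H{4s^2L^3}\le1+\frac3L$. The claim follows from $H\ge\tau$.
\end{proof}

The next two lemmas give the dependence on $k$. In both, we draw some values at random and then treat them as the deterministic values of an instance. If $Y$ is a sum of $q$ independent copies of $\min(Z,N)$, Chebyshev's inequality gives
\begin{equation}\label{eq:sum}
\Pr[Y<q\ln N]\le2N/q.
\end{equation}

\begin{lemma}\label{lem:swap}
Suppose that a conflict $(S,j)$ has exactly $d\ge1$ eviction sets of size one, and that $|S|+1\le\tau d/8$. Then $H=\Omega(\tau\ln|S|)$. In particular, this holds if $S+j$ is a circuit and $\tau\ge16$.
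\end{lemma}
\begin{proof}
Let $s=|S|$. Since $H\ge\tau$, we may assume that $s$ is large. Draw independent $\xi_i=\frac\tau{4s}\min(Z_i,s^{1/4})$ for $i\in S$. Let $v_j=1/d$ and $v_i=1/d+\xi_i$. By \eqref{eq:R}, every resulting instance has $\vcg=1$. By \eqref{eq:sum}, its gap is at least $\frac\tau{16}\ln s$ with probability at least $\frac12$. If $H\le\frac\tau{16}\ln s$, the revenue averaged over $\xi$ is therefore at least $\tau/2$. But Lemma~\ref{lem:pay} bounds it by $(s+1)/d+\tau/4\le3\tau/8$.
\end{proof}

\begin{lemma}\label{lem:lp}
Let $k$ exceed a suitable absolute constant, and let $24\le\tau\le k^{1/15}$. Suppose that $(S,j)$ is a conflict with $|S|=k$, and that $D+j\subseteq S+j$ is a circuit with $|D|\le k^{1/20}$. Then $H\ge\tau\ln k/1536$.
\end{lemma}

This is the linear-programming construction described in the introduction. Its proof is in Appendix~\ref{app}.

\subsection{Completing the Proof}

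\begin{proof}[Proof of Theorem~\ref{thm:general}]
Lemma~\ref{lem:upper} with $\varepsilon=\frac1{10}$ gives both upper bounds with absolute constants. For fixed $\F$, letting $\tau\to\infty$ and then $\varepsilon\to0$ gives the leading constant $1$, and Lemmas~\ref{lem:loglog} and~\ref{lem:log} match it. Lemma~\ref{lem:loglog} is uniform in $\F$. Two uniform lower bounds on a sufficient $H$ remain.

We first show that $H=\Omega(\tau\ln\tau)$ when $\F$ is not swappable. Let $d+1$ be the largest size of a circuit. If $d\ge\tau^{1/10}$, apply Lemma~\ref{lem:swap}. Otherwise take a conflict $(S,j)$ with no eviction set of size one. Choose a circuit $D+j\subseteq S+j$, and for each $i\in D$ choose a circuit $D_i+j\subseteq S-i+j$. Let $S'=D\cup\bigcup_{i\in D}D_i$. For every $i\in S'$, the set $S'-i+j$ contains one of these circuits. So $(S',j)$ is again a conflict with no eviction set of size one. Since $|S'|\le d+d^2\le2\tau^{1/5}$, Lemma~\ref{lem:log} gives the claim.

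We next show that $H=\Omega(\tau\ln k)$ in every environment. Since $H\ge\tau$, we may assume that $k$ is large. Let $S$ be feasible of size $k$, let $j\notin S$, and let $D+j\subseteq S+j$ be a circuit.

\textbf{Case (1):} $|D|>k^{1/20}$. Apply Lemma~\ref{lem:swap} to $(D,j)$.

\textbf{Case (2):} $|D|\le k^{1/20}$ and $\tau\le k^{1/15}$. Apply Lemma~\ref{lem:lp}.

\textbf{Case (3):} $|D|\le k^{1/20}$ and $\tau>k^{1/15}$. If $\F$ is not swappable, the bound $\Omega(\tau\ln\tau)$ suffices. Otherwise choose $D\subseteq S'\subseteq S$ with $|S'|=\lceil k^{1/20}\rceil$. The conflict $(S',j)$ has an eviction set of size one, and $|S'|+1\le\tau/8$. Apply Lemma~\ref{lem:swap}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mhr}]
For an MHR value, $\Pr[v_i>t]^{1/t}$ is nonincreasing in $t>0$. Birnbaum, Esary and Marshall \cite{BEM66} proved that this property passes from independent variables to any maximum of minima of them, and hence to $c$. So $\Pr[c>t]\le2^{-t/u}$ for $t\ge u$, and $m\le2u$. Using this in place of \eqref{eq:median}, Lemmas~\ref{lem:mean}, \ref{lem:window} and~\ref{lem:upper} hold with $\ell$ replaced by the constant $2$. This gives the first claim. For the second, the upper bound follows from Theorem~\ref{thm:general}, and Lemma~\ref{lem:log} uses only MHR instances.
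\end{proof}

\section{Conclusions}

We determined how far the Vickrey auction must be from optimal before a seller without priors can beat it by a given large factor, for independent regular bidders. Up to absolute constants, the answer depends on two features of the environment: the largest number of winners, and whether one eviction always makes room for a newcomer.

For one item we also characterized all guarantees that depend only on the gap. We do not have such a characterization for general environments, nor the leading constant when $k$ grows with $\tau$. Our bounds also do not determine $H_\F(\tau)$ for $\tau$ close to $1$, even for a single item.

\appendix
\section{Missing Proof in Section~\ref{sec:general}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Let $Q=S\setminus D$ and $d=|D|$, so that $|Q|\ge k/2$. Put
\[
N=k^{1/4},\qquad\eta=k^{7/8},\qquad\Lambda=24k/\tau.
\]
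The hypotheses give $\Lambda\le k$ and $3\eta d\le\Lambda/2$. Draw independent values $\xi_i=\min(Z_i,N)$ for the bidders $i\in Q$.

Every eviction set meets $D$, since $D+j$ is infeasible. For nonempty $A\subseteq D$, define
\[
w_A(\xi)=\min\{\xi(Y):Y\subseteq Q,\ A\cup Y\text{ is an eviction set}\}.
\]
The choice $Y=Q$ is allowed, because $(D\setminus A)+j$ is a proper subset of a circuit. Changing one $\xi_i$ changes $w_A$ by at most $N$. By McDiarmid's inequality,
\[
\Pr\big[\,|w_A-\E w_A|>\eta\,\big]\le2\exp(-2k^{1/4}).
\]
Call $\xi$ \emph{good} if $|w_A-\E w_A|\le\eta$ for all $A$, and $\xi(Q)\ge\frac k8\ln k$. There are fewer than $2^d$ sets $A$. By a union bound and \eqref{eq:sum}, $\xi$ is good with probability at least $0.99$ when $k$ is large.

We will choose regular distributions for the bidders in $D+j$, not depending on $\xi$, with two properties:
\begin{enumerate}
\item[(a)] every mechanism has revenue at most $5k$ on average over $\xi$;
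\item[(b)] with probability at least $\frac12$, $\xi$ is good and its instance has $\Lambda/2\le\vcg\le8\Lambda$.
\end{enumerate}
These imply the lemma. The instances in (b) have $\myr\ge\xi(Q)$, so their gap is at least $\tau\ln k/1536$. If $H$ were below this number, the average revenue would be at least $\frac12\cdot\tau\cdot\frac\Lambda2=6k$, contradicting (a).

\textbf{Case (1):} $\E w_D\ge2k$. Give the members of $D$ the value $0$, and let $v_j=\Lambda Z$. By Lemma~\ref{lem:pay}, the average revenue is at most $k+\Lambda$, which proves (a).

Let $\xi$ be good. The VCG threshold of $j$ is the least value of an eviction set, namely $w_D(\xi)\ge2k-\eta\ge k+N$. This exceeds $\Lambda$, so $j$ pays exactly $\Lambda$ in expectation, and $\vcg\ge\Lambda$. Moreover, \eqref{eq:R} shows that nobody pays when $v_j\le k$.

The event $v_j>k$ has probability $\Lambda/k$. For each fixed $v_j$, Lemma~\ref{lem:pay} applied to VCG shows that $Q$ pays at most $k$ on average over $\xi$. Hence
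\[
\E_\xi\big[\vcg\cdot\mathbf 1[\xi\text{ is good}]\big]\le\Lambda+\frac\Lambda k\cdot k=2\Lambda.
\]
By Markov's inequality, the probability that $\xi$ is good and $\vcg>8\Lambda$ is at most $\frac14$. This proves (b).

\textbf{Case (2):} $\E w_D<2k$. For $a\ge0$, consider the linear program
\[
\varphi(a)=\min\big\{x(D):\ x\in\mathbb R^D_{\ge0},\quad x(A)+\E w_A\ge a+2\eta\ \text{ for all nonempty }A\subseteq D\big\}.
\]
The function $\varphi$ is $d$-Lipschitz, and $\varphi(0)\le2\eta d<\Lambda$. The constraint for $A=D$ gives $\varphi(3k)\ge k\ge\Lambda$. So there is $a\le3k$ with $\varphi(a)=\Lambda$. Let $x$ be an optimal solution for this $a$, and use the deterministic values $v_j=a$ and $v_i=x_i$ for $i\in D$. By Lemma~\ref{lem:pay}, the average revenue is at most $k+\Lambda+a\le5k$, which proves (a).

Let $\xi$ be good. Every eviction set $X$, with $A=X\cap D$, has
\[
v(X)\ge x(A)+w_A(\xi)\ge a+\eta.
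\]
So \eqref{eq:R} applies, and the term of bidder $i$ is at most $(v_i-\eta)_+$. This vanishes for $i\in Q$, since $N\le\eta$. Hence $\vcg\le x(D)=\Lambda$.

Conversely, suppose that $i\in D$ has $x_i>0$. By optimality of $x$, she belongs to a set $A$ whose constraint is tight. Some eviction set containing $i$ then has value $x(A)+w_A(\xi)\le a+3\eta$, so her term is at least $x_i-3\eta$. Summing over $D$ gives $\vcg\ge\Lambda-3\eta d\ge\Lambda/2$. This proves (b).
\end{proof}

\end{document}
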